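\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\mg}{\widetilde{\nabla}}
\newcommand{\ml}{\widetilde{\Delta}}
\newcommand{\mdiv}{\widetilde{\rm div}\,}

\begin{document}
\title{Admissibility of orthogonally invariant estimators\\
for a normal mean matrix under the matrix quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which orthogonally invariant generalized Bayes estimators of an $n\times p$ normal mean matrix are admissible under the matrix quadratic loss.
For priors with a Gaussian component and a bounded shrinkage term, admissibility holds if and only if the marginal density, restricted to matrices of rank one, passes Brown's integral test in dimension $n$.
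If the test fails, then further shrinkage of the largest singular value improves all linear combinations of the columns at once.
If it is passed, then none of them can be improved, even separately.
A second version of the test gives exact admissibility thresholds for three standard families of shrinkage priors.
In particular, the prior $\|M\|_{\rm F}^{2-n}$ yields an admissible minimax estimator for every $n\ge3$ and every $p$.
\end{abstract}

\section{Introduction}
Let $X$ be an $n\times p$ random matrix with independent entries $X_{ai}\sim{\rm N}(M_{ai},1)$.
Under the matrix quadratic loss \cite{abu,MS}, an estimator $\hat M$ of $M$ has the risk
\[
R(M,\hat M)=\E_M[(\hat M-M)^\top(\hat M-M)],
\]
and risks are compared in the L\"owner order $\preceq$.
Since $c^\top R(M,\hat M)c=\E_M\|\hat Mc-Mc\|^2$, an improvement has to hold for every linear combination of the columns.
We call $\hat M$ \emph{admissible} if any $\hat M'$ with $R(M,\hat M')\preceq R(M,\hat M)$ for all $M$ has the same risk function as $\hat M$.
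An estimator is \emph{minimax} if $R(M,\hat M)\preceq nI_p$ for all $M$ \cite{MS}.
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

Matsuda \cite{Matsuda} calculated the risk of the pseudo-Bayes estimators
\begin{equation}\label{pseudo}
\hat M=X+\mg h(X),\qquad (\mg h)_{ai}=\partial h/\partial X_{ai},
\end{equation}
for orthogonally invariant $h$, that is, $h(PXQ)=h(X)$ for $P\in O(n)$ and $Q\in O(p)$.
This class contains the Efron--Morris estimator \cite{EM} and Stein's modification of it \cite{Stein}.
It also contains the generalized Bayes estimator $\hat M^\pi=X+\mg\log m_\pi(X)$ of every orthogonally invariant prior $\pi$, where $m_\pi$ is the marginal density.
Many of these estimators are known to be minimax \cite{Matsuda,MS}.
Which of them cannot be improved any further?

For a mean vector in $\mathbb R^d$, the classical answer is due to Brown \cite{Brown}.
If a spherically symmetric prior has marginal density $m(\|x\|)$ and $(\log m)'$ is bounded, then its generalized Bayes estimator is admissible under the quadratic loss if and only if $\int_1^\infty\{r^{d-1}m(r)\}^{-1}\dd r=\infty$.
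Brown's theory with $d=np$ governs the Frobenius loss $\|\hat M-M\|^2$.
Matsuda, Komaki and Strawderman \cite{MKS} used it to show that the singular value shrinkage prior of \cite{MK} is inadmissible under that loss.
For the matrix quadratic loss, they obtained improvements that hold asymptotically in the sample size.
Admissibility under the Frobenius loss implies admissibility in our sense, but it turns out to be a much stronger requirement.

We show that the relevant condition is
\begin{equation}\label{test}
\int_1^\infty\frac{{\rm d}r}{r^{n-1}m_1(r)}=\infty,\qquad m_1(r)=m_\pi(rE_{11}),
\end{equation}
where $E_{11}$ is the matrix unit.
It involves the marginal density only at matrices of rank one, and the dimension in it is $n$ for every $p$.
When $\mg\log m_\pi$ is bounded, \eqref{test} is always necessary for admissibility, and it is sufficient if $\pi$ has a Gaussian component.
For a second class of priors, which contains the usual shrinkage priors, we prove sufficiency up to a logarithmic factor in $m_1$.

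The sufficiency proof treats one column as the parameter of interest and the others as nuisance parameters.
The closest earlier work on such problems is by Cohen \cite{Cohen}, on linear estimators of a linear combination of means, and by Berger \cite{BergerA,BergerB}, on generalized Bayes estimators of one coordinate in a general location family.
Berger's tail conditions depend on the number of nuisance parameters.
We avoid this dependence by multiplying the \emph{marginal density} by a rapidly decreasing function of the nuisance columns.
This leaves the estimator of the first column unchanged, and the task is to realize the product as the marginal density of another prior.

Section~\ref{sec:approx} constructs these priors.
Section~\ref{sec:test} proves the integral test, and Section~\ref{sec:ex} applies it to examples.

\section{Approximation by proper priors}\label{sec:approx}
Let $\phi_t$ be the density of an $n\times p$ matrix with independent ${\rm N}(0,t)$ entries, and let $\phi=\phi_1$.
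A \emph{prior} is a nonzero Borel measure $\rho$ such that $m_\rho=\phi*\rho$ is finite everywhere.
We separate the first column by writing $X=(x,Y)$ and $M=(\mu,\Xi)$.
The posterior mean of $\mu$ is
\[
\delta_\rho(X)=x+\nabla_x\log m_\rho(X).
\]
For an orthogonally invariant prior $\pi$ we have $m_\pi(x,O)=m_1(\|x\|)$.
The letter $C$ denotes constants that may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$.

We use the method of Blyth \cite{Blyth} in the following form.

\begin{lemma}\label{blyth}
Let $\delta$ be an estimator of $\mu$ with bounded quadratic risk.
Suppose that finite priors $\rho_i$ satisfy $\liminf_i m_{\rho_i}(X)>0$ for all $X$ and
$\int\|\delta-\delta_{\rho_i}\|^2m_{\rho_i}\dd X\to0$.
If $\E_M\|\delta'-\mu\|^2\le\E_M\|\delta-\mu\|^2$ for all $M$, then $\delta'=\delta$ almost everywhere.
\end{lemma}
\begin{proof}
Integrate the risk inequality against $\rho_i$ and subtract the finite Bayes risk of $\delta_{\rho_i}$.
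This gives $\int\|\delta'-\delta_{\rho_i}\|^2m_{\rho_i}\le\int\|\delta-\delta_{\rho_i}\|^2m_{\rho_i}$.
Hence $\int\|\delta'-\delta\|^2m_{\rho_i}\to0$, and Fatou's lemma applies.
\end{proof}

The next lemma truncates a prior in the direction of $\mu$.
The squared cutoff and the Cauchy--Schwarz step follow \cite{Brown,BH}.

\begin{lemma}\label{trunc}
Let $B\ge1$, and let $w>0$ be a function on $[0,\infty)$ such that $\log w$ is $B$-Lipschitz.
Let $\rho$ be a prior with
\[
\|\nabla_x\log m_\rho\|\le B,\qquad
\int m_\rho(x,Y)\dd Y\le A\,\frac{w(\|x\|)}{(1+\|x\|)^{n-1}} .
\]
For $K\ge1$, put
\[
T_K=\int_0^K\frac{{\rm d}r}{w(r)},\qquad
j(\mu)=\Big(1-\frac1{T_K}\int_0^{\|\mu\|}\frac{{\rm d}r}{w(r)}\Big)_+,\qquad
\rho_K=j^2\rho ,
\]
and assume $\rho_K\ne0$.
Then $\rho_K$ is finite and, with $C$ depending only on $n$ and $B$,
\begin{equation}\label{truncbd}
m_{\rho_K}\le Ce^{-2B(\|x\|-K)_+}m_\rho,\qquad
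\int\|\delta_{\rho_K}-\delta_\rho\|^2m_{\rho_K}\dd X\le\frac{CA}{T_K}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\langle\cdot\rangle$ for the posterior expectation under $\rho$ given $X$.
For $a\in\mathbb R^n$,
\[
\langle e^{a^\top(\mu-x)}\rangle=e^{\|a\|^2/2}\,\frac{m_\rho(x+a,Y)}{m_\rho(x,Y)}\le e^{\|a\|^2/2+B\|a\|}.
\]
Summing over $a\in\{-s,s\}^n$ shows that $\langle e^{s\|\mu-x\|}\rangle\le C(s,n,B)$ for every $s>0$.
We have $m_{\rho_K}=\langle j^2\rangle m_\rho$, and $j(\mu)^2\le1\{\|\mu-x\|\ge\|x\|-K\}$.
Thus Markov's inequality gives the first bound in \eqref{truncbd}.
Since $w(r)\le w(0)e^{Br}$, this bound shows that $m_{\rho_K}$ is integrable, so $\rho_K$ is finite.

The radial derivative of $j$ is bounded in absolute value by $\ell(r)=e^{-B(r-K)_+}/\{T_Kw(r)\}$, and $\log\ell$ is $2B$-Lipschitz.
Hence
\[
|j(\mu)-j(x)|\le\ell(\|x\|)\,\|\mu-x\|\,e^{2B\|\mu-x\|}.
\]
With $\bar j=\langle j\rangle$, the exponential moment bound now gives
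$\langle\|\mu-\delta_\rho\|^2(j-\bar j)^2\rangle\le C\ell(\|x\|)^2$.
Also,
\[
\delta_{\rho_K}-\delta_\rho=\frac{\langle(\mu-\delta_\rho)(j-\bar j)(j+\bar j)\rangle}{\langle j^2\rangle},
\qquad \langle(j+\bar j)^2\rangle\le4\langle j^2\rangle .
\]
By the Cauchy--Schwarz inequality, $\|\delta_{\rho_K}-\delta_\rho\|^2m_{\rho_K}\le C\ell(\|x\|)^2m_\rho$.
The integral of the right side is at most
\[
CA\int_0^\infty\ell(r)^2w(r)\dd r\le\frac{CA}{T_K^2}\Big(T_K+\frac1{Bw(K)}\Big).
\]
Finally, $T_K\ge\int_{K-1}^K{\rm d}r/w(r)\ge e^{-B}/w(K)$.
\end{proof}

Lemma~\ref{trunc} requires a marginal density that is integrable in $Y$.
For the following priors, this can be arranged without changing $\delta_\pi$ at all.

\begin{definition}
A prior $\pi$ has a \emph{Gaussian component} if $\pi=\phi_\tau*\pi_0$ for some $\tau>0$ and some measure $\pi_0$.
\end{definition}

These are the hierarchical priors with first stage $M_{ai}\sim{\rm N}(\Theta_{ai},\tau)$ and an arbitrary second stage $\Theta\sim\pi_0$.
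The variance $\tau$ may be as small as we like.

\begin{lemma}\label{gauss}
If $\pi$ has a Gaussian component, then there are $\kappa>0$ and a prior $\rho$ such that $m_\rho(X)=e^{-\kappa\|Y\|^2/2}m_\pi(X)$.
In particular, $\delta_\rho=\delta_\pi$.
\end{lemma}
\begin{proof}
Let $s=1+\tau$ and $\kappa=\tau/s$, so that $m_\pi=\phi_s*\pi_0$.
For $\Theta=(\theta,Z)$,
\[
\kappa\|Y\|^2+\frac{\|Y-Z\|^2}{s}=\Big\|Y-\frac Zs\Big\|^2+\frac{\tau}{s^2}\|Z\|^2 .
\]
Thus $e^{-\kappa\|Y\|^2/2}\phi_s(X-\Theta)$ equals $s^{-n(p-1)/2}e^{-\tau\|Z\|^2/(2s^2)}$ times the marginal density of the prior under which $\mu\sim{\rm N}(\theta,\tau I_n)$ and $\Xi=Z/s$.
Integrating over $\pi_0({\rm d}\Theta)$ gives $\rho$.
\end{proof}

Priors that are unbounded near the origin or near low rank matrices have no Gaussian component.
For them we develop an approximate version of Lemma~\ref{gauss}.

\begin{definition}
An orthogonally invariant prior with density $\pi$ is \emph{regular} if, on the matrices of full rank, $\log\pi$ is a Lipschitz function of the logarithms of the $\min(n,p)$ singular values, and $m_\pi\le C\pi$.
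\end{definition}

The last condition holds with $C=1$ for every superharmonic prior.
Let $X_r$ be the $n\times p$ diagonal matrix with diagonal $(r,1,\dots,1)$.

\begin{lemma}\label{reg}
A regular prior $\pi$ has the following properties.
\begin{enumerate}
\item[(a)] $\phi_2*\pi\le Cm_\pi$, and $\mg\log m_\pi$ is bounded.
\item[(b)] $m_1(r)\asymp\pi(X_r)$ for $r\ge1$.
\item[(c)] $m_\pi(x,Y)\le C(1+\|Y\|)^b\,m_1(\|x\|)$ for some $b\ge0$.
\item[(d)] If a $C^1$ function $F$ satisfies $|F(M)|+\|\mg F(M)\|\le\phi_{3/2}(X-M)$ for all $M$, then
\[
\Big\|\int\nabla_\mu F(M)\,\pi(M)\dd M\Big\|\le C\,\frac{1+\|Y\|}{1+\|x\|}\,m_\pi(X),
\]
with $C$ independent of $F$ and $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\phi_2*\pi=\phi*m_\pi\le C\phi*\pi$, and $\|\mg\phi\|\le C\phi_2$.

(b) By (a), $m_1(r)\asymp m_\pi(X_r)\le C\pi(X_r)$.
For the reverse bound, note that $\pi\asymp\pi(X_r)$ on the ball of radius $1/2$ around $X_r$, because each singular value changes there by a factor of at most two.

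(c) Let $s=1/(1+\|Y\|)$.
Replacing $\Xi$ by $s\Xi$ multiplies each singular value of $M$ by a factor in $[s,1]$.
Hence $\pi(\mu,\Xi)\le s^{-b_0}\pi(\mu,s\Xi)$ for a constant $b_0\ge0$.
Also $\phi(x-\mu,Y-\Xi)\le\phi(x-\mu,sY-s\Xi)$.
A change of variables gives $m_\pi(x,Y)\le s^{-b_0-n(p-1)}m_\pi(x,sY)$.
Since $\|sY\|\le1$, the claim follows from (a).

(d) For $\|x\|\le1$ this follows from (a), so assume $\|x\|>1$.
For a unit vector $a\in\mathbb R^n$, let $G=ax^\top/\|x\|^2$.
Then $Gx=a$ and $\|G\|=1/\|x\|$.
We have
\[
\int F(e^{tG}M)\pi(M)\dd M=\int F(M)\,\pi(e^{-tG}M)\,e^{-tp\,{\rm tr}G}\dd M .
\]
Multiplication by $e^{-tG}$ changes the logarithm of each singular value by at most $|t|/\|x\|$.
So the weight on the right is $\pi(M)\{1+O(|t|/\|x\|)\}$ uniformly in $M$.
The left side can be differentiated under the integral at $t=0$, with a multiple of $\phi_2(X-M)\pi(M)$ as the dominating function.
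Therefore
\[
\Big|\int{\rm tr}\{(\mg F)^\top GM\}\,\pi\dd M\Big|\le\frac{C}{\|x\|}\int|F|\,\pi\dd M\le\frac{Cm_\pi(X)}{\|x\|}.
\]
Now $GM=(a,O)+G(\mu-x,\Xi)$.
The first term contributes $\int a^\top\nabla_\mu F\,\pi\dd M$ to the integral.
The second has norm at most $(\|X-M\|+\|Y\|)/\|x\|$, so by (a) it contributes at most $C(1+\|Y\|)m_\pi(X)/\|x\|$ in absolute value.
\end{proof}

\begin{lemma}\label{deconv}
Let $\pi$ be regular, let $N\ge2$ be an integer, and put $k_L(X)=\exp(-\sqrt{1+\|Y\|^2/L^2})$.
For every sufficiently large $L$, there is a prior density $\rho\ge k_L\pi/2$ such that
\[
m_\rho\le2k_Lm_\pi,\qquad \|\nabla_x\log m_\rho\|\le C,\qquad
\|\delta_\rho-\delta_\pi\|\le CL^{-N}\frac{1+\|Y\|}{1+\|x\|},
\]
where $C$ does not depend on $L$.
\end{lemma}
\begin{proof}
Write $k=k_L$ and $d=np$, and use multi-indices $\alpha$ for the $d$ entries of a matrix.
For $L\ge1$,
\begin{equation}\label{kbd}
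|\partial^\alpha k|\le C_\alpha L^{-|\alpha|}k,\qquad k(M)\le e^{\|X-M\|}k(X).
\end{equation}
Let $\psi_\alpha(W)=W^\alpha\phi(W)/\alpha!$.
Expanding $W^\alpha$ in Hermite polynomials gives $\psi_\alpha=D_\alpha\phi$, where $D_\alpha$ is a differential operator of order $|\alpha|$ with constant coefficients.
Fix a smooth real function $\chi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,N(d+2)$.
Put $\eta=L^{-1/(d+2)}$ and $\chi_\eta(W)=\eta^{-d}\chi(W/\eta)$, and define
\[
\rho=k\pi+\sum_{0<|\alpha|<N}(D_\alpha\chi_\eta)*(\pi\,\partial^\alpha k).
\]
By \eqref{kbd}, the absolute value at $M$ of the term with index $\alpha$ is at most
\[
C\eta^{-d-|\alpha|}L^{-|\alpha|}k(M)\int_{\|W\|\le1}\pi(M+W)\dd W
\le C\eta\,k(M)m_\pi(M)\le C\eta\,k(M)\pi(M).
\]
Hence $k\pi/2\le\rho\le2k\pi$ for large $L$.

Next, consider the error $f=m_\rho-km_\pi$.
It equals $\int F(X,M)\pi(M)\dd M$, where, with $W=X-M$,
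\[
F(X,M)=\sum_{0<|\alpha|<N}\partial^\alpha k(M)\,(\chi_\eta*\psi_\alpha-\psi_\alpha)(W)
-\phi(W)\Big\{k(X)-\sum_{|\alpha|<N}\partial^\alpha k(M)\frac{W^\alpha}{\alpha!}\Big\}.
\]
By Taylor's theorem and the vanishing moments, $\chi_\eta*\psi_\alpha-\psi_\alpha$ and its gradient are bounded by $C\eta^{N(d+2)}\phi_{5/4}=CL^{-N}\phi_{5/4}$.
The expression in braces is
\[
N\sum_{|\alpha|=N}\frac{W^\alpha}{\alpha!}\int_0^1(1-t)^{N-1}\partial^\alpha k(M+tW)\dd t .
\]
By \eqref{kbd}, this expression and its gradient in $M$ are bounded by $CL^{-N}(1+\|W\|)^Ne^{\|W\|}k(X)$.
Together, these bounds give
\[
|F|+\|\mg_MF\|\le CL^{-N}k(X)\,\phi_{3/2}(X-M).
\]
Since $k$ does not depend on the first column, $\nabla_xF=-\nabla_\mu F$.
Thus Lemma~\ref{reg}(a) and (d) yield
\[
|f|\le CL^{-N}km_\pi,\qquad
\|\nabla_xf\|\le CL^{-N}\frac{1+\|Y\|}{1+\|x\|}\,km_\pi .
\]
In particular, $km_\pi/2\le m_\rho\le2km_\pi$ for large $L$.
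Lemma~\ref{reg}(d), applied to a multiple of $\phi(X-M)$, also gives $\|\nabla_x\log m_\pi\|\le C(1+\|Y\|)/(1+\|x\|)$.
The bound on $\delta_\rho-\delta_\pi$ now follows from
\[
\delta_\rho-\delta_\pi=\frac{\nabla_xf-f\,\nabla_x\log m_\pi}{m_\rho}.
\]
Finally, $\rho\le2k\pi$ and \eqref{kbd} give $\|\nabla_xm_\rho\|\le Ck\,(\phi_2*\pi)\le Cm_\rho$.
\end{proof}

\section{Integral test}\label{sec:test}
We begin with necessity.
As in \cite{Matsuda,MS}, the matrix divergence of $g:\mathbb R^{n\times p}\to\mathbb R^{n\times p}$ is $(\mdiv g)_{ij}=\sum_a\partial g_{aj}/\partial X_{ai}$, and the matrix Laplacian is $\ml=\mdiv\mg$.
Let $\sigma$ be the largest singular value of $X$, with left and right singular vectors $u$ and $v$.
Let $q=\|X\|^2-\sigma^2=\|X-\sigma uv^\top\|^2$.

\begin{lemma}\label{top}
Wherever $\sigma$ is positive and simple,
\[
\mg\sigma=uv^\top,\qquad \ml\sigma\succeq\frac{n-1}{\sigma}vv^\top,\qquad (\mg q)^\top\mg\sigma=O .
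\]
\end{lemma}
\begin{proof}
Fix such an $X$ and its vector $v$.
The function $Z\mapsto\sigma(Z)-\|Zv\|$ is nonnegative, smooth near $X$, and zero at $X$.
So its gradient vanishes at $X$, and its Hessian, and hence its matrix Laplacian, is positive semidefinite there.
The matrix gradient and the matrix Laplacian of $\|Zv\|$ at $X$ are $uv^\top$ and $(n-1)vv^\top/\sigma$.
The last claim follows from $\mg q=2(X-\sigma uv^\top)$ and $X^\top u=\sigma v$.
\end{proof}

Stein \cite{Stein} proposed using larger shrinkage constants for larger singular values.
The improvement below acts on the largest one only, and only when $X$ is close to rank one.

\begin{proposition}\label{inad}
Let $h$ be orthogonally invariant and $B$-Lipschitz, and put $m=e^h$ and $m_1(r)=m(rE_{11})$.
Let
\[
J(s)=\int_2^{\max(s,2)}\frac{{\rm d}r}{r^{n-1}m_1(r)},
\]
and suppose that $J(\infty)<\infty$.
Define
\[
g(X)=-\varepsilon\,\frac{(1-q)_+\,J(\sigma)}{\sigma^{n-1}m(X)}\,uv^\top,\qquad \varepsilon=\frac{e^{-B}}{J(\infty)^2},
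\]
with $g=O$ when $\sigma\le2$.
Then the estimator \eqref{pseudo} satisfies $R(M,\hat M+g)\prec R(M,\hat M)$ for every $M$.
\end{proposition}
\begin{proof}
The function $g$ vanishes outside $S=\{\sigma>2,\ q<1\}$.
On the closure of $S$, all other singular values are at most $\sigma/2$.
So $\sigma$ is smooth near this set, and its Hessian is bounded on it by homogeneity and compactness.
Hence $g$ is locally Lipschitz, and $g$ and its derivatives grow at most exponentially.
Stein's identity $\E_M[(X-M)^\top g]=\E_M[\mdiv g]$ and the product rule $\mdiv(mg)=m\{\mdiv g+(\mg h)^\top g\}$ give
\[
R(M,\hat M+g)-R(M,\hat M)=\E_M\Big[\frac{\mdiv(mg)+(\mdiv(mg))^\top+m\,g^\top g}{m}\Big].
\]
On $S$, put $H=\varepsilon(1-q)\,vv^\top/\{\sigma^{2n-2}m_1(\sigma)\}$.
By Lemma~\ref{top}, the derivative of $1-q$ contributes nothing to the divergence, and
\[
\mdiv(mg)=-\varepsilon(1-q)\big\{(\sigma^{1-n}J)'\,vv^\top+\sigma^{1-n}J\,\ml\sigma\big\}
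\preceq-\varepsilon(1-q)\,\sigma^{1-n}J'\,vv^\top=-H .
\]
Since $\|X-\sigma uv^\top\|<1$ on $S$, we have $m(X)\ge e^{-B}m_1(\sigma)$ there.
By the choice of $\varepsilon$, this gives $m\,g^\top g\preceq H$.
Thus the risk difference is at most $-\E_M[1_SH/m]$.
This matrix is negative definite, because for every $c\ne0$ the set $\{X\in S:v^\top c\ne0\}$ is open and nonempty.
\end{proof}

\begin{theorem}\label{main}
Let $n,p\ge1$, and let $\pi$ be an orthogonally invariant prior such that $\mg\log m_\pi$ is bounded.
\begin{enumerate}
\item[(i)] If \eqref{test} fails, then $\hat M^\pi$ is inadmissible. Indeed, some orthogonally invariant estimator $\hat M'$ satisfies $R(M,\hat M')\prec R(M,\hat M^\pi)$ for every $M$.
\item[(ii)] If \eqref{test} holds and $\pi$ has a Gaussian component, then $\hat M^\pi$ is admissible.
\item[(iii)] If $\pi$ is regular and $m_1(r)=O(r^{2-n}(\log r)^\beta)$ as $r\to\infty$ for some $\beta\in[0,1)$, then $\hat M^\pi$ is admissible.
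\end{enumerate}
In cases (ii) and (iii), for every $c\ne0$, the estimator $\hat M^\pi c$ of $Mc$ is admissible under the quadratic loss among all estimators based on $X$.
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{inad} with $h=\log m_\pi$.

For (ii) and (iii), it suffices to verify the hypothesis of Lemma~\ref{blyth} for $\delta=\delta_\pi$, whose risk is bounded.
By orthogonal invariance, any estimator of $Mc$ that is at least as good as $\hat M^\pi c$ then equals $\hat M^\pi c$ almost everywhere.
Applying this to each column shows that $\hat M^\pi$ is admissible.

In case (ii), take $\rho$ from Lemma~\ref{gauss} and $w(r)=(1+r)^{n-1}m_1(r)$.
Then $\log w$ is Lipschitz, $\nabla_x\log m_\rho$ is bounded, and
\[
m_\rho(x,Y)\le e^{C\|Y\|-\kappa\|Y\|^2/2}\,m_1(\|x\|).
\]
So Lemma~\ref{trunc} applies and gives $\int\|\delta_{\rho_K}-\delta_\pi\|^2m_{\rho_K}\le C/T_K$.
By \eqref{test}, $T_K\to\infty$ as $K\to\infty$.
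Moreover, the cutoff $j$ increases to one, so $m_{\rho_K}\to m_\rho>0$.

In case (iii), take $w(r)=(1+r)\{\log(e+r)\}^\beta$, so that $m_1(r)\le Cw(r)/(1+r)^{n-1}$.
With $b$ from Lemma~\ref{reg}(c), let $D=b+2+n(p-1)$, and fix an integer $N>2(D+1)/(1-\beta)$.
For large $L$, let $\rho$ be the prior in Lemma~\ref{deconv}.
By Lemma~\ref{reg}(c),
\[
\int(1+\|Y\|)^2m_\rho(x,Y)\dd Y\le CL^D\frac{w(\|x\|)}{(1+\|x\|)^{n-1}} .
\]
Thus Lemma~\ref{trunc} applies with $A=CL^D$ and with $B$ independent of $L$.
Choose $K$ so that $(\log K)^{1-\beta}=L^{D+1}$.
Then $T_K\asymp L^{D+1}$, and $\int\|\delta_{\rho_K}-\delta_\rho\|^2m_{\rho_K}\le C/L$.
By Lemma~\ref{deconv} and the first bound in \eqref{truncbd},
\[
\int\|\delta_\rho-\delta_\pi\|^2m_{\rho_K}\dd X
\le CL^{D-2N}\int_0^\infty e^{-2B(r-K)_+}\frac{w(r)}{(1+r)^2}\dd r
\le CL^{D-2N}(\log K)^2\le CL^{D-N}.
\]
Since $N>D$, we obtain $\int\|\delta_{\rho_K}-\delta_\pi\|^2m_{\rho_K}\to0$ as $L\to\infty$.
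Finally, $\rho_K\ge j^2k_L\pi/2$, where $j\to1$ and $k_L\to1/e$ pointwise.
So $\liminf m_{\rho_K}\ge m_\pi/(2e)>0$ by Fatou's lemma.
\end{proof}

The theorem reduces the matrix problem to a vector problem, and for regular priors the answer can be read off from the prior itself.

\begin{corollary}\label{cor}
Let $\pi$ be an orthogonally invariant prior.
\begin{enumerate}
\item[(a)] Suppose that $\pi$ has a Gaussian component and $\mg\log m_\pi$ is bounded. Then $\hat M^\pi$ is admissible if and only if $x\mapsto\delta_\pi(x,O)$ is an admissible estimator of $\mu$ from $x\sim{\rm N}(\mu,I_n)$ under the quadratic loss.
\item[(b)] Suppose that $\pi$ is regular and $\pi(X_r)\asymp r^{-\gamma}$ for $r\ge1$. Then $\hat M^\pi$ is admissible if and only if $\gamma\ge n-2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The estimator in (a) is generalized Bayes for the image of $e^{-\|\Xi\|^2/2}\pi({\rm d}M)$ under $M\mapsto\mu$.
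The marginal density of this prior is proportional to $m_1(\|x\|)$, so Brown's test for it is \eqref{test}.
Part (b) follows from Lemma~\ref{reg}(a),(b) and Theorem~\ref{main}(i),(iii).
\end{proof}

Brown's test needs no smoothness of the prior, whereas parts (ii) and (iii) use it to pass from a modified marginal density back to a prior.
We have not determined whether \eqref{test} is sufficient for every invariant prior with bounded $\mg\log m_\pi$.
For regular priors, the theorem leaves open borderline tails such as $m_1(r)\asymp r^{2-n}\log r$.

\section{Examples}\label{sec:ex}
For $n\ge p+2$, let $\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-p-1)/2}$ be the singular value shrinkage prior, which is superharmonic \cite{MK}.
We consider the Stein-type priors and matrix $t$-priors of \cite{MS} and the double shrinkage priors of \cite{MKS}.

\begin{proposition}\label{families}
For the following priors, $\hat M^\pi$ is admissible exactly in the stated cases.
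\begin{enumerate}
\item[(a)] $\pi(M)=\|M\|^{-\gamma}$ with $0\le\gamma<np$: if and only if $\gamma\ge n-2$.
\item[(b)] $\pi(M)=\det(M^\top M+\lambda I_p)^{-\gamma/2}$ with $\lambda>0$, $\gamma\ge0$: if and only if $\gamma\ge n-2$.
\item[(c)] $\pi(M)=\pi_{\rm SVS}(M)\|M\|^{-\gamma}$ with $n\ge p+2$, $0\le\gamma<p^2+p$: if and only if $\gamma\ge p-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\pi(X_r)\asymp r^{-\gamma}$ in (a) and (b), and $\pi(X_r)\asymp r^{-(n-p-1)-\gamma}$ in (c).
In each case, the derivatives of $\log\pi$ with respect to the logarithms of the singular values are bounded.
By Corollary~\ref{cor}(b), it remains to show that $m_\pi\le C\pi$.
In (b), this holds because $\log\pi$ is Lipschitz in $M$.

In (a) and (c), write $\pi=\pi_*\|M\|^{-\gamma}$, where $\pi_*$ is $1$ or $\pi_{\rm SVS}$.
The function $\pi_*$ is superharmonic, and $\pi$ is homogeneous of some degree $-a$ with $0\le a<np$.
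Hence $\pi$ is locally integrable.
Since $\pi(X)\ge\|X\|^{-a}$, the region $\|M\|\le1$ contributes at most $Ce^{-\|X\|^2/4}\le C\pi(X)$ to $m_\pi(X)$.
For $\|M\|>1$ we have $\|X\|\le\|M\|(1+\|X-M\|)$.
So this region contributes at most $C\|X\|^{-\gamma}(\phi_2*\pi_*)(X)\le C\pi(X)$, by superharmonicity of $\pi_*$.
\end{proof}

Under the Frobenius loss, the threshold in (a) is $np-2$ by Brown's test.
For $n-2\le\gamma<np-2$, the estimator is therefore inadmissible under the Frobenius loss, although every linear combination of its columns is admissible.

Let $p\ge2$.
The priors in (b) that were shown to be minimax in \cite{MS} have $\gamma\le n-p-1$, so all of them give inadmissible estimators.
The same holds for $\pi_{\rm SVS}$, by (c) with $\gamma=0$.
The threshold $p-1$ in (c) is the midpoint of the range $0<\gamma<2p-2$ for which \cite{MKS} found an asymptotic improvement on $\pi_{\rm SVS}$.

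Next, we give estimators that are both admissible and minimax.

\begin{proposition}\label{minimax}
Let $n\ge3$ and $\pi_{\rm S}(M)=\|M\|^{2-n}$.
\begin{enumerate}
\item[(a)] The estimator $\hat M^{\pi_{\rm S}}$ is admissible and minimax for every $p$.
\item[(b)] Let $\pi$ be an orthogonally invariant prior with $\ml m_\pi\preceq O$, and let $s,t>0$ satisfy $s^2+t^2<1$. Then the estimator \eqref{pseudo} with
$h(X)=\log m_\pi(sX)+\log m_{\pi_{\rm S}}(tX)$
is admissible and minimax.
\end{enumerate}
\end{proposition}
\begin{proof}
As in \cite[Proposition 4.15]{MS}, for $\lambda>0$,
\[
\ml(\lambda+\|M\|^2)^{1-n/2}=-n(n-2)(\lambda+\|M\|^2)^{-1-n/2}\{(\lambda+\|M\|^2)I_p-M^\top M\}\preceq O .
\]
Convolving with $\phi$ and letting $\lambda\to0$ gives $\ml m_{\pi_{\rm S}}\preceq O$.
Thus in both parts $h=h_1+h_2$ with $\ml e^{h_i}\preceq O$, where $h_1=0$ in (a).
Each marginal density $m$ involved is superharmonic, so $\phi*m\le m$.
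As in Lemma~\ref{reg}(a), this bounds the first and second derivatives of $\log m$.
With $G_i=\mg h_i$ we have $\ml h_i\preceq-G_i^\top G_i$, and the risk formula of \cite{Matsuda,MS} gives
\[
R(M,\hat M)-nI_p=\E_M[2\ml h+(\mg h)^\top\mg h]\preceq-\E_M[(G_1-G_2)^\top(G_1-G_2)]\preceq O .
\]

Admissibility in (a) is part of Proposition~\ref{families}.
In (b), put $\omega=s^2+t^2$.
As a function of $X$, the product $\phi(sX-M_1)\phi(tX-M_2)$ is a positive multiple of $\phi_{1/\omega}(X-(sM_1+tM_2)/\omega)$.
Since $1/\omega>1$, it follows that $e^h$ is the marginal density of an invariant prior with a Gaussian component.
The function $x\mapsto m_\pi(x,O)$ is smooth, radial and superharmonic, so it is bounded by its value at the origin.
Hence $e^{h(rE_{11})}=O(r^{2-n})$, and Theorem~\ref{main}(ii) applies.
\end{proof}

The condition $\ml m_\pi\preceq O$ holds for every matrix superharmonic prior, including $\pi_{\rm SVS}$ \cite[Lemma 4.4 and Corollary 4.12]{MS}.
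As $(s,t)\to(1,0)$, the risk of the estimator in (b) converges to $R(M,\hat M^\pi)$ at every $M$, by dominated convergence.
So, although $\pi_{\rm SVS}$ is inadmissible for $p\ge2$, its risk is a pointwise limit of risks of admissible minimax estimators.

Under the Frobenius loss, every admissible estimator is generalized Bayes \cite{Brown} and therefore has the form \eqref{pseudo}.
Our last example shows that this part of Brown's theory fails under the matrix quadratic loss.

\begin{proposition}
Let $n,p\ge2$ and $W(X)=\|X\|^2I_p-X^\top X$.
The orthogonally invariant estimator
\[
\hat M=\tfrac12X-(p-1)X\{W(X)+2n(p-1)I_p\}^{-1}
\]
is admissible, but it is not of the form \eqref{pseudo} for any $h$.
\end{proposition}
\begin{proof}
Under the prior $\phi$, the posterior density is $\phi_{1/2}(M-X/2)$.
Its second and third moments give
\[
\E[W(M)\mid X]=\tfrac14\{W(X)+2n(p-1)I_p\},\quad
\E[MW(M)\mid X]=\tfrac18X\{W(X)+2(n-1)(p-1)I_p\}.
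\]
Thus $\hat M=\E[MW(M)\mid X]\,\E[W(M)\mid X]^{-1}$.
Up to null sets, this is the unique minimizer of $\int{\rm tr}\{W(M)R(M,\hat M)\}\phi(M)\dd M$, and the minimum is finite.
Since $W(M)\succeq O$, the estimator is admissible.
At $X=aE_{11}+bE_{22}$ with $a>b>0$,
\[
\frac{\partial\hat M_{11}}{\partial b}=\frac{2(p-1)ab}{\{b^2+2n(p-1)\}^2}
\ne\frac{2(p-1)ab}{\{a^2+2n(p-1)\}^2}=\frac{\partial\hat M_{22}}{\partial a},
\]
so $\hat M-X$ is not a gradient.
\end{proof}

\end{document}
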